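\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\Ah}{\mathbb A}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ih}{\mathcal I_h}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}

\title[Optimal order lumped mass schemes for fractional equations]
{Optimal order lumped mass and BURA approximations of spectral fractional elliptic equations on graded meshes in polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the lumped mass linear finite element approximation of $\cA^\alpha u=f$, $0<\alpha<1$. Here $\cA=-\nabla\cdot(a\nabla)$ carries Dirichlet conditions in a Lipschitz polygon, $a$ is a positive $C^3$ function, and $f$ need not vanish on the boundary. For $f\in H^{1+\gamma}$, Harizanov, Lazarov, Marinov, Margenov and Pasciak proved the $L^2$ error bound $O(h^{2\alpha}+h^{1+\gamma})$ on quasi-uniform meshes under full elliptic regularity.

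On every such polygon, convex or not, we construct anisotropic meshes with $O(h^{-2})$ nodes and a grading exponent $\nu>4$ on which the term $h^{2\alpha}$ is absent. For $0<\gamma\le1$ the $L^2$ error is $O(h^{1+\gamma})$, with a constant independent of $\alpha$. If $f\in W^{2,p}$ and $\max\{2,1/\alpha\}<p<\nu/2$, the maximum norm error is $O(h^2)$. The scheme preserves positivity, and its version based on the best uniform rational approximation (BURA) attains these rates with $O(\ln^2h)$ shifted solves for fixed $\alpha$. No method using the same number of values of $f$ has a better worst case order. On shape-regular meshes, linear elements cannot reach the second order rate in $L^2$ for $\alpha<1/4$, or in the maximum norm for $\alpha<1/2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The fractional problem}
Let $\Omega\subset\R^2$ be a bounded polygon with Lipschitz boundary and let $a\in C^3(\overline\Omega)$ be a positive scalar function. The form
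\[
a(w,\chi)=\int_\Omega a\,\nabla w\cdot\nabla\chi,\qquad w,\chi\in H^1_0(\Omega),
\]
generates a positive self-adjoint operator $\cA$ in $L^2(\Omega)$. For $0<\alpha<1$, the solution of $\cA^\alpha u=f$ is given by the Balakrishnan formula
\begin{equation}\label{bal}
u=\cA^{-\alpha}f=c_\alpha\int_0^\infty\mu^{-\alpha}(\mu+\cA)^{-1}f\,d\mu,
\qquad c_\alpha=\frac{\sin\pi\alpha}{\pi}.
\end{equation}
In particular, $u\ge0$ if $f\ge0$. We impose no boundary condition on $f$. Then $u$ is in general singular along the whole boundary as well as at the corners, however smooth $f$ may be.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|\cdot\|_{p,D}$ for that of $L^p(D\cap\Omega)$.

\subsection{The semi-discrete lumped mass scheme}
Let $\cT_h$ be a conforming triangulation of $\Omega$ and $V_h\subset H^1_0(\Omega)$ the space of continuous piecewise linear functions, with $N=\dim V_h$. The nodal basis functions are denoted by $\phi_z$ and the nodal interpolant by $\Ih$. For elementwise continuous functions put
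\[
(w,\chi)_h=\sum_{K\in\cT_h}\frac{|K|}{3}\sum_{z\text{ vertex of }K}(w\chi)|_K(z),
\qquad \|w\|_h=(w,w)_h^{1/2}.
\]
On any triangulation, $\|\chi\|\le\|\chi\|_h\le2\|\chi\|$ for $\chi\in V_h$. Define $\Ah:V_h\to V_h$ and $f_h\in V_h$ by
\[
(\Ah w,\chi)_h=a(w,\chi),\qquad (f_h,\chi)_h=(f,\chi)_h\qquad\text{for all }\chi\in V_h .
\]
If $f$ is continuous, $f_h$ interpolates it at the interior nodes. The semi-discrete solution is
\begin{equation}\label{uh}
u_h=\Ah^{-\alpha}f_h .
\end{equation}

\subsection{The fully discrete scheme and earlier work}
Let $r_{\alpha,k}$ be the best uniform rational approximation of type $(k,k)$ to $t^\alpha$ on $[0,1]$. By Stahl's theorem \cite{Stahl}, its error satisfies $E_{\alpha,k}\le C_\alpha e^{-2\pi\sqrt{k\alpha}}$. With $\lambda_1$ the smallest eigenvalue of $\Ah$, the BURA scheme of Harizanov, Lazarov, Marinov, Margenov and Pasciak \cite{HLMMP} is
\begin{equation}\label{wh}
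w_h=\lambda_1^{-\alpha}r_{\alpha,k}(\lambda_1\Ah^{-1})f_h .
\end{equation}
It requires $k$ shifted solves, and the difference $u_h-w_h$ is controlled independently of the condition number of $\Ah$.

\medskip
\noindent{\it Known error estimates.}
Theorem 4.2 of \cite{HLMMP} assumes a quasi-uniform mesh and the full regularity estimate $\|\cA^{-1}g\|_{H^2(\Omega)}\le C\|g\|$. It gives
\begin{equation}\label{old}
\|u-u_h\|\le C(h^{2\alpha}+h^{1+\gamma})\|f\|_{H^{1+\gamma}(\Omega)} .
\end{equation}
The experiments in \cite[Section 3.4]{HLMMP} indicate large gains from refinement at the boundary, but no estimate is proved for such meshes. Three other lines of work are closely related.

(1) For the consistent mass method on quasi-uniform meshes, Bonito and Pasciak \cite{BP} obtained, under full regularity and up to a logarithm, the order $\min\{2,2\alpha+\delta\}$ for $f\in D(\cA^{\delta/2})$. Smooth data that do not vanish on $\partial\Omega$ belong to this space only for $\delta<1/2$. Almeida-Sousa, Bolin and Simas \cite{ABS} recently showed that the classical orders persist under mass lumping and quadrature, for convex domains and quasi-uniform meshes.

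(2) Banjai et al.\ \cite{Tensor} analyzed linear elements with corner refinement in the energy norm, for data compatible with the boundary condition. Banjai, Melenk and Schwab \cite{BMS} removed the compatibility condition and proved exponential convergence of $hp$ methods on meshes assembled from patches refined towards edges and corners. Their result is much stronger than an algebraic rate, but it requires analytic data and does not concern positivity preserving schemes.

(3) The resolvents in \eqref{bal} solve singularly perturbed reaction-diffusion problems. For these, Andreev and Kopteva \cite{AK} proved almost second order convergence in the discrete maximum norm on an L-shaped domain. Their mesh depends on the perturbation parameter, whereas \eqref{uh} needs one mesh for all $\mu$. Kopteva \cite{Kop} showed that on anisotropic meshes linear elements, lumped or not, can be only first order accurate pointwise even when the interpolation error is of second order. Resolving the layers is therefore not enough.

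\subsection{Contributions and organization}
We keep the scheme \eqref{uh} and change only the mesh. Section \ref{s:mesh} constructs meshes of right triangles with $N\simeq h^{-2}$, graded with an exponent $\nu>4$ towards the edges of a fixed coarse triangulation. Our main result, Theorem \ref{main}, states that on these meshes
\begin{align*}
\|u-u_h\|&\le Ch^{1+\gamma}\|f\|_{H^{1+\gamma}}, &&0<\gamma\le1,\\
\|u-u_h\|_\infty&\le Ch^{2}\|f\|_{W^{2,p}}, &&\max\{2,1/\alpha\}<p<\nu/2 .
\end{align*}
Compared with \eqref{old}, both the term $h^{2\alpha}$ and the full regularity assumption disappear. The first constant is independent of $\alpha$, and $f$ may jump across coarse edges. The price is the special mesh and the assumption $a\in C^3$. For example, if $\alpha=1/4$ and $f\in H^2(\Omega)$, the bound improves from $N^{-1/4}$ to $N^{-1}$. We know of no earlier proof of the rate $N^{-1}$ for linear elements that covers all $\alpha$ and incompatible data in general polygons.

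Section \ref{s:reg} proves a weighted regularity estimate for the resolvents, uniformly in $\mu$. Section \ref{s:err} contains the error analysis and lower bounds, which show that the rates are optimal and that anisotropy is necessary for small $\alpha$. It also records that, under the hypotheses of \cite{HLMMP}, the exponent $2\alpha$ in \eqref{old} can be raised to $2\alpha+1/2$ (with a logarithm if $\alpha=3/4$).

Several tools are borrowed. The comparison of resolvents is as in \cite{BP,HLMMP}, and the patchwise mesh design is in the spirit of \cite{BMS}. Cancellation on pairs of triangles that nearly form a parallelogram comes from superconvergence theory \cite{BX}. The maximum norm bound uses Stampacchia's truncation method, whose discrete form goes back to \cite{CR}.

\section{Graded meshes and basic properties of the schemes}\label{s:mesh}

\subsection{Construction of the meshes}
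Fix a conforming triangulation $\cT_0$ of $\Omega$ into acute triangles. Every polygon has one \cite{BZ}, and it can be required to resolve any given finite set of segments \cite{Bishop}. We call its triangles, edges and vertices \emph{coarse}. Let $\rho$ and $d$ be the distances to the set of coarse vertices and to the union of the coarse edges, respectively. The spaces $H^{1+\gamma}(\cT_0)$ and $W^{2,p}(\cT_0)$ consist of functions having this regularity on each coarse triangle. They embed in $L^\infty(\Omega)$ for $\gamma>0$ and $p\ge2$.

The circumcenter $O$ of a coarse triangle lies in its interior. Joining it to the vertices and edge midpoints produces six right triangles, which we call \emph{wedges}. A wedge $T$ with coarse vertex $P$ and edge midpoint $Q$ is parametrized by
\[
P+x(Q-P)+y(O-Q),\qquad 0\le y\le x\le1 .
\]
The two axes are orthogonal, and
\begin{equation}\label{dist}
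\rho\simeq x,\qquad d\simeq y\qquad\text{on }T .
\end{equation}
Here $\simeq$ means a two-sided bound with fixed positive constants.

Fix $\nu>4$ and put $\theta=1-1/\nu$. Define
\[
\Phi(s)=2^{\nu-1}s^\nu\quad(0\le s\le\tfrac12),\qquad
\Phi(s)=1-\Phi(1-s)\quad(\tfrac12\le s\le1).
\]
Then $\Phi'(s)=\nu2^{\nu-1}\min\{s,1-s\}^{\nu-1}$, and hence
\begin{equation}\label{Phi}
\Phi'(s)\le C\Phi(s)^\theta,\qquad
\frac{\Phi'(s)}{\Phi(s)}+\frac{|\Phi''(s)|}{\Phi'(s)}\le\frac{C}{\min\{s,1-s\}} .
\end{equation}
For an integer $n\ge4$ let $h=1/n$ and $x_i=\Phi(ih)$. The lines $x=x_i$ and $y=x_j$ divide each wedge into rectangles and $n$ triangles along the hypotenuse. We cut every rectangle along its diagonal of positive slope.

The sides $PQ$, $QO$ and $PO$ are all divided in the ratios $x_i$, so the meshes of neighboring wedges match. The resulting conforming triangulation is $\cT_h$. It consists of right triangles with diameter at most $Ch$ and area at least $ch^{2\nu}$, and $N\simeq h^{-2}$. Except in Section \ref{ss:sharp}, $\cT_h$ always denotes this mesh.

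\subsection{Positivity and the BURA error}
No element is obtuse and $a$ is scalar, so
\begin{equation}\label{sign}
a(\phi_z,\phi_{z'})\le0\qquad\text{for all nodes }z\ne z' .
\end{equation}
Thus $(\mu+\Ah)^{-1}$ preserves nonnegativity for $\mu\ge0$, and by \eqref{bal} so does $\Ah^{-\alpha}$. By \cite[Proposition 2.1]{HLMMP},
\[
r_{\alpha,k}(1/\lambda)=c_0+\sum_{i=1}^k\frac{c_i}{\lambda+d_i}\qquad\text{with } c_i>0,\ d_i>0 .
\]
Consequently $f\ge0$ implies $u_h\ge0$ and $w_h\ge0$. The Poincar\'e inequality gives $\lambda_1\ge c>0$, and the spectral theorem yields, as in \cite{HLMMP},
\begin{equation}\label{bura}
\|u_h-w_h\|_h\le\lambda_1^{-\alpha}E_{\alpha,k}\|f_h\|_h\le CE_{\alpha,k}\|f\|_\infty .
\end{equation}

\subsection{Reduction to reaction-diffusion problems}
For $\mu>0$ set $\eps=(1+\mu)^{-1/2}$, $\beta=1-\eps^2$, and
\[
v=(1+\mu)(\mu+\cA)^{-1}f,\qquad v_h=(1+\mu)(\mu+\Ah)^{-1}f_h .
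\]
With $b(w,\chi)=\beta(w,\chi)_h+\eps^2a(w,\chi)$, these functions satisfy
\begin{equation}\label{rd}
\beta v+\eps^2\cA v=f,\qquad b(v_h,\chi)=(f,\chi)_h\quad\text{for all }\chi\in V_h .
\end{equation}
Since $\beta+\eps^2=1$, the Poincar\'e inequality shows that
\[
\|\chi\|_b:=b(\chi,\chi)^{1/2}\simeq\|\chi\|+\eps\|\nabla\chi\|\qquad\text{on }V_h,
\]
uniformly in $\eps$ and $h$. Formula \eqref{bal} and its discrete counterpart give
\begin{equation}\label{rep}
u-u_h=c_\alpha\int_0^\infty\frac{v-v_h}{\mu^{\alpha}(1+\mu)}\,d\mu,
\qquad c_\alpha\int_0^\infty\frac{d\mu}{\mu^{\alpha}(1+\mu)}=1 .
\end{equation}

In Sections \ref{s:reg} and \ref{ss:rd} we assume
\begin{equation}\label{standing}
2\le p<\nu/2,\qquad \|f\|_{W^{2,p}(\cT_0)}=1,
\end{equation}
and we write
\[
\sigma=\frac12-\frac1p,\qquad \kappa=1+\frac{\eps}{\rho}.
\]
Constants there depend only on $\Omega$, $\cT_0$, $a$, $\nu$ and $p$.

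\section{Uniform regularity of the reaction-diffusion problems}\label{s:reg}

\subsection{Pointwise and local bounds}

\begin{lemma}\label{l:point}
In $\Omega$ we have $|v|\le C$ and $\eps|\nabla v|\le C\kappa^{1/2}$.
\end{lemma}

\begin{proof}
By the maximum principle,
\[
|(\mu+\cA)^{-1}f|\le\|f\|_\infty\min\{\mu^{-1},\|\cA^{-1}1\|_\infty\}.
\]
Hence $|v|\le C$, and \eqref{rd} gives $|\cA v|\le C\eps^{-2}$.

Let $\rho_*\ge\rho$ be the distance to the corners of $\Omega$. At a corner with angle $\omega<2\pi$ use polar coordinates $(\rho_*,\vartheta)$, $|\vartheta|<\omega/2$, and choose $1/2<\lambda<\pi/\omega$. The $H^1$ function $\Psi=\rho_*^{1/2}\cos\lambda\vartheta$ satisfies
\[
\Psi\ge c\rho_*^{1/2},\qquad -\Delta\Psi=(\lambda^2-\tfrac14)\rho_*^{-2}\Psi .
\]
Therefore $\cA\Psi\ge c\rho_*^{-3/2}$ for $\rho_*<c_0$, if $c_0$ is small. Comparing $\pm v$ with $C\eps^{-1/2}\Psi$ in the sector $\rho_*<c_0\eps$, we obtain
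\[
|v|\le C\min\{1,(\rho_*/\eps)^{1/2}\}\quad\text{in }\Omega .
\]

For $z\in\Omega$ take $R=c\min\{\eps,\rho_*(z)\}$, with $c$ so small that the disc $B=B_R(z)$ meets at most one side of $\Omega$. In $B\cap\Omega$ we have $|v|\le C(R/\eps)^{1/2}$. The scaled interior and flat boundary $W^{2,4}$ estimates \cite[Theorems 9.11 and 9.13]{GT} and the Sobolev embedding give
\[
|\nabla v(z)|\le C\big(R^{-1}\|v\|_{\infty,B}+R\|\cA v\|_{\infty,B}\big)\le C(R\eps)^{-1/2}.
\]
Since $\eps/R\le C\kappa(z)$, the lemma follows.
\end{proof}

We use two types of discs $B=B_R(z)$, each together with a unit vector $\tau$:
\begin{itemize}
\item[(i)] $z\in\Omega$ is on no coarse edge, $R=d(z)/2$, and $\tau$ is arbitrary;
\item[(ii)] $z$ is in the relative interior of a coarse edge, $\tau$ is parallel to that edge, and $R=c_1\rho(z)$. The fixed constant $c_1\le1/2$ is so small that $B$ meets no other coarse edge.
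\end{itemize}
In both cases $B\cap\Omega$ is a disc or a half-disc. On it, $d\le3R$ and $\kappa\simeq\kappa(z)\le1+\eps/R$. Moreover, the distributional derivatives $\partial_\tau f$ and $\partial_\tau^2f$ belong to $L^p(B\cap\Omega)$, because $f$ can jump only across a line parallel to $\tau$. Put $B'=B_{R/2}(z)$ and $f_*=|\nabla f|+|D^2f|$, with derivatives taken piecewise.

\begin{lemma}\label{l:local}
For discs of either type,
\[
R^2\big(\|\partial_\tau^2v\|_{p,B'}+\eps\kappa(z)^{-1/2}\|\nabla\partial_\tau^2v\|_{p,B'}\big)
\le C\big(R^{2/p}+R\|f_*\|_{p,B}\big).
\]
\end{lemma}

\begin{proof}
Let $m=R/\eps$ and $\bar\kappa=\kappa(z)\le1+1/m$. Since $\beta m^2=m^2-R^2$, we have $(1+m)^2\le C(1+\beta m^2)$. Dilate $B$ to the unit disc, keeping the names of all functions. The $C^3$ norm of $a$ stays bounded. The function $v_0=v-v(z)$ vanishes on $B\cap\partial\Omega$, and by \eqref{rd} and Lemma \ref{l:point},
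\[
Lv_0:=(\beta m^2+\cA)v_0=m^2(f-\beta v(z)),\qquad
\|v_0\|_{W^{1,\infty}(B\cap\Omega)}\le Cm\bar\kappa^{1/2}.
\]

Write $\tn{w}_D=\sum_{j=0}^2(1+m)^{2-j}\|D^jw\|_{p,D}$. For fixed concentric discs $D'\Subset D\subset B$ and $w$ vanishing on $D\cap\partial\Omega$, we claim that
\begin{equation}\label{agmon}
\tn{w}_{D'}\le C\big(\|Lw\|_{p,D}+\|w\|_{W^{1,p}(D\cap\Omega)}\big).
\end{equation}
Let $W=\zeta w$, where $\zeta\in C_0^\infty(D)$ equals one on $D'$. The right side of \eqref{agmon} bounds $\|LW\|_p$ and $\|W\|_p$. Testing with $|W|^{p-2}W$ gives $\beta m^2\|W\|_p\le\|LW\|_p$, so it also bounds $(1+m)^2\|W\|_p$ and $\|\cA W\|_p$. The $W^{2,p}$ estimates of \cite{GT} then bound $\|D^2W\|_p$. Interpolation bounds $(1+m)\|\nabla W\|_p$, which proves \eqref{agmon}.

Apply \eqref{agmon} successively to $\partial_\tau^jv_0$, $j=0,1,2$, on shrinking discs. Tangential difference quotients justify the differentiation. For $j\ge1$, both the $L^p$ norm of $(\partial_\tau^j\cA-\cA\partial_\tau^j)v_0$ and the $W^{1,p}$ norm of $\partial_\tau^jv_0$ are at most $C\sum_{i<j}\tn{\partial_\tau^iv_0}$. With $\Lambda=1+\|\partial_\tau f\|_{p,B}+\|\partial_\tau^2f\|_{p,B}$ we arrive at
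\[
(1+m)^2\|\partial_\tau^2v\|_{p,B'}+(1+m)\|\nabla\partial_\tau^2v\|_{p,B'}
\le C\Lambda\,(m^2+m\bar\kappa^{1/2}).
\]
The last bracket is at most $2(1+m)^2$, and also at most $m\bar\kappa^{1/2}(1+m)$. Hence
\[
\|\partial_\tau^2v\|_{p,B'}+m^{-1}\bar\kappa^{-1/2}\|\nabla\partial_\tau^2v\|_{p,B'}\le C\Lambda .
\]
Undoing the dilation proves the lemma.
\end{proof}

\subsection{A weighted estimate adapted to the mesh}
On a wedge $T$ write $x=\Phi(s)$ and $y=\Phi(t)$, where $0\le t\le s\le1$. The mesh is uniform in the variables $(s,t)$. Let
\[
\eta=\frac1{\min\{t,1-s\}},
\]
the reciprocal of the distance from $(s,t)$ to the boundary of the unit square. Define the pointwise quantities
\[
Z_jw=\sum_{i=0}^j\Phi'(s)^i\Phi'(t)^{j-i}|\partial_x^i\partial_y^{j-i}w|,
\qquad [w]=Z_2w+\eta Z_1w+\eta^2|w| .
\]

\begin{proposition}\label{p:reg}
On every wedge $T$, the function
\[
G=\eta^2\kappa^{1/p}+[f]+[v]+\eps\kappa^{-\sigma}\big([v_x]+[v_y]+y^{2\theta}|\nabla\cA v|\big)
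\]
satisfies $\|G\|_{p,T}\le C$.
\end{proposition}

\begin{proof}
{\it Step 1: undifferentiated terms.} On $T$ we have $\kappa\le C/x$ and $\eta\le C(y^{-1/\nu}+(1-x)^{-1/\nu})$. Since $2p<\nu$, \eqref{dist} gives
\begin{equation}\label{weights}
\int_T\kappa\,(\eta^{2p}+d^{-2p/\nu})
\le C\int_0^1\frac1x\int_0^x\big(y^{-2p/\nu}+(1-x)^{-2p/\nu}\big)\,dy\,dx\le C .
\end{equation}
This bounds $\eta^2\kappa^{1/p}$ in $L^p(T)$. By Lemma \ref{l:point}, it also bounds $\eta^2(|f|+|v|+\eps\kappa^{-\sigma}|\nabla v|)$.

{\it Step 2: pure derivatives.} Multiply the estimate of Lemma \ref{l:local} by $R^{-2/\nu}\kappa(z)^{1/p}$, and observe that
\[
R^{1-2/\nu}\kappa(z)^{1/p}\le CR^{1-2/\nu-1/p}\le C .
\]
For any family of such discs with bounded overlap, we obtain
\begin{multline*}
\sum_BR^{2\theta p}\big(\|\partial_\tau^2v\|_{p,B'}^p+\|\eps\kappa^{-\sigma}\nabla\partial_\tau^2v\|_{p,B'}^p\big)\\
\le C\sum_B\big(\kappa(z)R^{2-2p/\nu}+\|f_*\|_{p,B}^p\big)
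\le C\int_\Omega\kappa\,d^{-2p/\nu}+C\le C .
\end{multline*}
First take a Whitney family of type (i) whose discs $B'$ cover the interiors of the coarse triangles, and use three pairwise nonparallel directions $\tau$. This gives
\begin{equation}\label{normal}
\big\|y^{2\theta}(|D^2v|+\eps\kappa^{-\sigma}|D^3v|)\big\|_{p,T}\le C .
\end{equation}
Next take discs of type (ii) centered at a geometric sequence of points of $PQ$, such that the discs $B'$ cover $T\cap\{y<cx\}$ for some $c>0$. On these discs $R\simeq x$. Using \eqref{normal} where $y\ge cx$, we get
\begin{equation}\label{tangential}
\big\|x^{2\theta}(|v_{xx}|+\eps\kappa^{-\sigma}|\nabla v_{xx}|)\big\|_{p,T}\le C .
\end{equation}
Since $\eps\kappa^{-\sigma}\le1$, Step 1 and \eqref{normal} also bound the term of $G$ containing $\nabla\cA v$.

{\it Step 3: mixed and intermediate derivatives.} We use the Aronszajn--Smith inequality \cite{Smith}: on a bounded Lipschitz domain in the plane and for $1<p<\infty$,
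\[
\|w\|_{W^{2,p}}\le C\big(\|w\|_{L^p}+\|w_{xx}\|_{L^p}+\|w_{yy}\|_{L^p}\big).
\]
Take a dyadic Whitney decomposition of the unit square in the $(s,t)$ plane. Its cells in $\{t<s\}$ are squares or halves of squares. The image $D\subset T$ of a cell is a rectangle or half of a square, with sides comparable to $\Phi'(s)/\eta$ and $\Phi'(t)/\eta$. On $D$, each of $\Phi'(s)$, $\Phi'(t)$, $\eta$ and $\kappa$ is comparable to a constant. Scale the two axes separately to map $D$ onto a fixed square or triangle. The inequality and \eqref{Phi} then give
\[
\|[w]\|_{p,D}\le C\big\|\eta^2|w|+x^{2\theta}|w_{xx}|+y^{2\theta}|w_{yy}|\big\|_{p,D}.
\]
Apply this to $f$ and $v$ and, after multiplication by the nearly constant factor $\eps\kappa^{-\sigma}$, to $v_x$ and $v_y$. Sum the $p$th powers over the cells. Step 1, \eqref{normal} and \eqref{tangential} complete the proof.
\end{proof}

\section{Error estimates for the lumped mass approximation}\label{s:err}

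\subsection{Estimates uniform in the shift}\label{ss:rd}
Fix a wedge $T$. For a node $z=(x_i,x_j)$ of $T$, let $\omega_z$ be the union of the elements of $T$ containing $z$. Call $z$ \emph{regular} if $j\ge2$ and $i\le n-2$. If $z$ is not regular, then
\begin{equation}\label{S}
\omega_z\subset S:=\{h\eta\ge\tfrac12\},\qquad\text{and}\qquad 1\le4h^2\eta^2\ \text{ on }S .
\end{equation}

If $z$ is regular, then $h\eta\le1$ on $\omega_z$ and $\eta$ varies there by a bounded factor. By \eqref{Phi}, the functions $x$, $y$, $\Phi'(s)$ and $\Phi'(t)$ vary on $\omega_z$ by bounded factors of the form $1+O(h\eta)$. Move $z$ to the origin and scale the axes by $h\Phi'(ih)$ and $h\Phi'(jh)$. If $i>j$, then $\omega_z$ becomes the convex hexagon with vertices
\[
(l_1,0),\ (l_1,l_2),\ (0,l_2),\ (-l_3,0),\ (-l_3,-l_4),\ (0,-l_4),
\]
where $l_1,\dots,l_4$ are $\simeq1$ and of the form $1+O(h\eta)$. If $i=j$, it becomes half of such a hexagon.

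For a horizontal or vertical edge $e$, let $D_e$ be the union of the elements of $T$ containing $e$. If $e$ ends at the regular node $z$, there are two such elements, also when $i=j$, and $D_e$ is a trapezoid. When all four lengths equal one, $D_e$ is a parallelogram centered at the midpoint of $e$, and $\phi_z$ is even if $i>j$. In the scaled variables we therefore have:
\begin{itemize}
\item[(G1)] the centroid of $D_e$ is within $O(h\eta)$ of the midpoint of $e$;
\item[(G2)] if $i>j$, the first moments of $\phi_z$ about $z$ are $O(h\eta)$.
\end{itemize}

Let $D$ be such a hexagon or trapezoid, or an element with a regular vertex. Let $\Pi w$ be the affine function with the same mean value and mean gradient on $D$ as $w$. The Bramble--Hilbert lemma in $W^{2,1}$, which embeds in $C^0$ in two dimensions \cite[Chapter 4]{BS}, gives
\begin{equation}\label{BH}
\|w-\Pi w\|_{\infty,D}\le\frac{Ch^2}{|D|}\int_DZ_2w,\qquad
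|\widehat\nabla\Pi w|\le\frac{Ch}{|D|}\int_DZ_1w .
\end{equation}
Here $\widehat\nabla$ is the gradient in the scaled variables.

We also need the crude bounds
\begin{equation}\label{crude}
|v-\Ih v|\le C,\qquad \eps|\nabla(v-\Ih v)|\le C\kappa^{1/2}\qquad\text{on }T .
\end{equation}
They follow from Lemma \ref{l:point}. Indeed, on an element in the strip $x_{i-1}\le x\le x_i$, the partial derivatives of $\Ih v$ are the means of those of $v$ over the two legs. The mean of $x^{-1/2}$ over either leg is at most $Cx_i^{-1/2}$.

\begin{lemma}\label{l:cons}
Under \eqref{standing}, the function $\xi=\Ih v-v_h$ satisfies
\[
|b(\xi,\chi)|\le Ch^2\Big(\int_{\supp\chi}\kappa\Big)^{\sigma}\|\chi\|_b\qquad\text{for all }\chi\in V_h .
\]
\end{lemma}

\begin{proof}
Put $g=f-\beta v=\eps^2\cA v$. Then $|g|\le C$ and $[g]\le G$. By \eqref{rd},
\begin{equation}\label{erreq}
b(\xi,\chi)=\eps^2a(\Ih v-v,\chi)+\big\{(g,\chi)-(g,\chi)_h\big\}.
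\end{equation}
Let $\chi^*$ equal $\max_K|\chi|$ on each element $K$, so that $\|\chi^*\|\le C\|\chi\|$. We show that the contribution of a wedge $T$ to \eqref{erreq} is bounded in absolute value by
\begin{equation}\label{goal}
Ch^2\int_TG\,\big(\chi^*+\eps\kappa^\sigma|\nabla\chi|\big).
\end{equation}
The lemma then follows from $\kappa\ge1$, Proposition \ref{p:reg}, and H\"older's inequality with $1/p+\sigma+1/2=1$.

{\it The stiffness term.} Since the axes are orthogonal, this term is a linear combination, with fixed coefficients, of $\eps^2\int_Ta(\Ih v-v)_x\chi_x$ and its analogue in $y$. The two are treated in the same way.

The sets $D_e$ with $e$ horizontal tile $T$. On $D_e$ the derivative $\chi_x$ is constant, and $(\Ih v)_x$ equals the mean $M_e$ of $v_x$ over $e$. Suppose that $e$ has a regular endpoint. Comparing $v_x$ with $\Pi v_x$ and using \eqref{BH} and (G1), we find
\[
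\Big|\int_{D_e}(M_e-v_x)\Big|\le Ch^2\int_{D_e}[v_x],\qquad
\int_{D_e}|M_e-v_x|\le Ch\int_{D_e}[v_x].
\]
The oscillation of $a$ on $D_e$ is $O(h)$. Hence
\[
\eps^2\Big|\int_{D_e}a\,(M_e-v_x)\chi_x\Big|\le Ch^2\eps^2\int_{D_e}[v_x]\,|\chi_x|
\le Ch^2\int_{D_e}G\,\eps\kappa^\sigma|\nabla\chi| .
\]
If $e$ has no regular endpoint, then $D_e\subset S$. By \eqref{S} and \eqref{crude},
\[
\eps^2|M_e-v_x|\le Ch^2\eta^2\eps\kappa^{1/2}\le Ch^2G\,\eps\kappa^\sigma\qquad\text{on }D_e,
\]
and the same bound results.

{\it The quadrature term.} Let $E(\chi)$ denote the contribution of $T$ to the braces in \eqref{erreq}. Then
\[
E(\phi_z)=\int_{\omega_z}(g-g(z))\phi_z .
\]
The symmetry (G2) fails on the hypotenuse, so we split the test function. Put $\psi=(y/x)^2$ at regular nodes and $\psi=0$ at the other nodes. On $T$ write $\chi=\chi_0+\chi_1+\chi_2$, where $\chi_0$ is the part of the nodal expansion belonging to the nodes that are not regular, and $\chi_1=\Ih(\psi\chi)$.

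By \eqref{S},
\[
|E(\chi_0)|\le C\int_S\chi^*\le Ch^2\int_TG\chi^* .
\]
The function $\chi_2$ involves only regular nodes with $i>j$, and $|\chi_2(z)|\le|\chi(z)|$. For such a node, \eqref{BH} and (G2) give $|E(\phi_z)|\le Ch^2\int_{\omega_z}[g]$. Therefore $|E(\chi_2)|\le Ch^2\int_TG\chi^*$.

Finally, $\chi_1$ is supported on elements $K$ with a regular vertex. The quadrature is exact for affine functions, so by \eqref{BH} its error on $K$ is at most
\[
Ch^2\int_KZ_2(g\chi_1)\le Ch^2\int_K\big(Z_2g\,\chi^*+Z_1g\,Z_1\chi_1\big).
\]
The values of $\psi$ at the vertices of $K$ are bounded by $C(y/x)^2$ and differ by at most $Ch\eta$. If one vertex is not regular, the latter bound holds because $K\subset S$. Taking differences along the legs of $K$, we get
\[
Z_1\chi_1\le C\big((y/x)^2Z_1\chi+\eta\chi^*\big).
\]
Now $Z_2g+\eta Z_1g\le G$. Moreover, \eqref{Phi} and $y\le x$ imply
\[
(y/x)^2Z_1g\,Z_1\chi\le C(y/x)^2x^{2\theta}|\nabla g||\nabla\chi|
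\le C\eps^2y^{2\theta}|\nabla\cA v||\nabla\chi|\le CG\,\eps\kappa^\sigma|\nabla\chi| .
\]
Thus $|E(\chi_1)|$ is also bounded by \eqref{goal}.
\end{proof}

\begin{proposition}\label{p:rd}
Assume \eqref{standing}. Uniformly in $\mu>0$,
\[
\|v-v_h\|\le Ch^2\quad\text{if }p=2,\qquad
\|v-v_h\|_\infty\le Ch^2\eps^{-2/p}\quad\text{if }p>2 .
\]
\end{proposition}

\begin{proof}
On an element $K$ with a regular vertex, \eqref{BH} gives
\begin{equation}\label{interp}
\|v-\Ih v\|_{\infty,K}\le\frac{Ch^2}{|K|}\int_KZ_2v .
\end{equation}
On the other elements, $|v-\Ih v|\le Ch^2G$ by \eqref{S} and \eqref{crude}. Hence $\|v-\Ih v\|\le Ch^2$. If $p=2$, then $\sigma=0$, and Lemma \ref{l:cons} with $\chi=\xi$ gives $\|\xi\|\le C\|\xi\|_b\le Ch^2$. This proves the first estimate. From now on let $p>2$.

{\it The nodal error.} For $\ell\ge0$ put
\[
\chi_\ell=\Ih(\xi-\ell)_+\in V_h,\qquad Y(\ell)=\eps^{-2}|\supp\chi_\ell| .
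\]
We have $\xi-\chi_\ell=\Ih\min\{\xi,\ell\}$, so $(\xi-\chi_\ell,\chi_\ell)_h\ge0$. For piecewise linear functions,
\[
a(w,\chi)=-\sum_{\{z,z'\}}a(\phi_z,\phi_{z'})\big(w(z)-w(z')\big)\big(\chi(z)-\chi(z')\big),
\]
where the sum runs over all pairs of distinct nodes. The nodal values of $\xi-\chi_\ell$ and of $\chi_\ell$ are nondecreasing functions of those of $\xi$. Hence \eqref{sign} gives $a(\xi-\chi_\ell,\chi_\ell)\ge0$, and so $\|\chi_\ell\|_b^2\le b(\xi,\chi_\ell)$.

Every measurable $D\subset\Omega$ satisfies $\int_D\kappa\le C(|D|+\eps|D|^{1/2})$. Lemma \ref{l:cons} therefore implies
\[
\|\chi_\ell\|_b\le Ch^2\eps^{2\sigma}\big(Y(\ell)+Y(\ell)^{1/2}\big)^\sigma .
\]
For $2\le q<\infty$, the scaled Sobolev inequality reads $\|\chi_\ell\|_q\le C_q\eps^{2/q-1}\|\chi_\ell\|_b$. If $\ell'>\ell$, each element of $\supp\chi_{\ell'}$ has a vertex at which $\chi_\ell\ge\ell'-\ell$. Thus $\|\chi_\ell\|_q\ge c_q(\ell'-\ell)(\eps^2Y(\ell'))^{1/q}$. Since $2\sigma-1=-2/p$, we obtain
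\[
(\ell'-\ell)\,Y(\ell')^{1/q}\le C_qh^2\eps^{-2/p}\big(Y(\ell)+Y(\ell)^{1/2}\big)^\sigma .
\]
Let $j\in\mathbb Z$ and suppose that $Y(\ell)\le2^j$. Use $q=2$ if $j\ge0$ and $q=4/\sigma$ if $j<0$. It follows that $Y(\ell')\le2^{j-1}$ as soon as
\[
\ell'-\ell\ge Ch^2\eps^{-2/p}\delta_j,\qquad
\delta_j=\begin{cases}2^{-j/p},&j\ge0,\\ 2^{j\sigma/4},&j<0.\end{cases}
\]
Since $Y(0)$ is finite and $\sum_{j\in\mathbb Z}\delta_j<\infty$, the function $Y$ vanishes at the level $Ch^2\eps^{-2/p}$. The same argument applies to $-\xi$. Hence $\|\xi\|_\infty\le Ch^2\eps^{-2/p}$.

{\it The interpolation error.} On a wedge $T$ let
\[
W=\Phi'(s)^i\Phi'(t)^j\partial_x^i\partial_y^jv,\qquad i+j=2 .
\]
By \eqref{Phi}, $\partial_x\Phi'(s)=\Phi''(s)/\Phi'(s)=O(\eta)$, and likewise $\partial_y\Phi'(t)=O(\eta)$. Therefore
\[
|W|\le G,\qquad |\nabla W|\le C([v_x]+[v_y])\le C\eps^{-1}\kappa^\sigma G .
\]
For $z\in T$, the set $U=T\cap B_\eps(z)$ is convex and $|U|\ge c\eps^2$. Let $p'=p/(p-1)$. The potential estimate \cite[Lemma 7.16]{GT} and H\"older's inequality give, for almost every $z$,
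\[
|W(z)|\le C\|G\|_{p,T}\Big(\eps^{-2/p}+\eps^{-1}\big\|\kappa^\sigma|z-\cdot|^{-1}\big\|_{p',U}\Big).
\]
We have $\rho^{-\sigma}|z-\cdot|^{-1}\le\rho^{-1-\sigma}+|z-\cdot|^{-1-\sigma}$ and $(1+\sigma)p'<2$. So the last norm is at most $C\eps^{1-2/p}$, and $Z_2v\le C\eps^{-2/p}$ on $T$. By \eqref{interp}, $|v-\Ih v|\le Ch^2\eps^{-2/p}$ on every element with a regular vertex.

These elements cover $\{x_2\le y\le x\le x_{n-2}\}$, and every point of $T$ is within distance $Ch^\nu$ of this set. By \eqref{crude}, the values of $v-\Ih v$ at the ends of a segment in $T$ of length $\delta$ differ by at most
\[
C\min\{1,\ \delta/\eps+(\delta/\eps)^{1/2}\}\le C(\delta/\eps)^{1/p}.
\]
For $\delta\le Ch^\nu$ this is at most $Ch^2\eps^{-2/p}$, because $\nu>2p$ and $\eps<1$. The proof is complete.
\end{proof}

\subsection{The fractional problem}

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be a bounded Lipschitz polygon, let $a\in C^3(\overline\Omega)$ be positive, and let $\cT_h$ be the mesh of Section \ref{s:mesh} with $\nu>4$, so that $N\simeq h^{-2}$. Let $0<\alpha<1$, $u=\cA^{-\alpha}f$, and let $u_h$ be given by \eqref{uh}.
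\begin{enumerate}
\item[(a)] If $0<\gamma\le1$ and $f\in H^{1+\gamma}(\cT_0)$, then
\[
\|u-u_h\|\le Ch^{1+\gamma}\|f\|_{H^{1+\gamma}(\cT_0)},
\]
with $C$ independent of $h$, $f$ and $\alpha$.
\item[(b)] If $\max\{2,1/\alpha\}<p<\nu/2$ and $f\in W^{2,p}(\cT_0)$, then
\[
\|u-u_h\|_\infty\le Ch^2\|f\|_{W^{2,p}(\cT_0)},
\]
with $C$ independent of $h$ and $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) for $\gamma=1$ follows from Proposition \ref{p:rd} and the two identities \eqref{rep}. Part (b) follows in the same way, since $\eps^{-2/p}=(1+\mu)^{1/p}$ and
\[
\int_0^\infty\mu^{-\alpha}(1+\mu)^{1/p-1}\,d\mu<\infty\qquad\text{for }p>1/\alpha .
\]

Now let $\gamma<1$ and $\|f\|_{H^{1+\gamma}(\cT_0)}=1$. Extend $f$ from each coarse triangle to $H^{1+\gamma}(\R^2)$ and split the Fourier transform of the extension at frequency $1/h$. This gives $f=f_1+f_2$ with
\[
\|f_1\|_{H^2(\R^2)}\le Ch^{\gamma-1},\qquad
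\|f_2\|_{L^2(\R^2)}+h^{1+\gamma}|f_2|_{H^{1+\gamma}(\R^2)}\le Ch^{1+\gamma}
\]
for each coarse triangle. By the case $\gamma=1$, the error for the data $f_1$ is at most $Ch^{1+\gamma}$.

Tile the plane with squares $D$ of side $h$. The elements with a vertex in a given square have total area at most $Ch^2$. By the scaled Sobolev embedding, the contribution of a coarse triangle to $\|f_2\|_h^2$ is at most
\[
C\sum_Dh^2\|f_2\|_{L^\infty(D)}^2
\le C\big(\|f_2\|_{L^2(\R^2)}^2+h^{2+2\gamma}|f_2|_{H^{1+\gamma}(\R^2)}^2\big)\le Ch^{2+2\gamma}.
\]
The spectra of $\cA$ and $\Ah$ are bounded below by a fixed positive constant. Hence the error for the data $f_2$ is at most $C(\|f_2\|+\|f_2\|_h)\le Ch^{1+\gamma}$, uniformly in $\alpha$.
\end{proof}

\begin{corollary}\label{c:total}
Under the hypotheses of parts {\rm(a)} and {\rm(b)} of Theorem \ref{main}, respectively, the BURA solution \eqref{wh} satisfies
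\begin{align*}
\|u-w_h\|&\le C\big(h^{1+\gamma}+e^{-2\pi\sqrt{k\alpha}}\big)\|f\|_{H^{1+\gamma}(\cT_0)},\\
\|u-w_h\|_\infty&\le C\big(h^{2}+h^{-\nu}e^{-2\pi\sqrt{k\alpha}}\big)\|f\|_{W^{2,p}(\cT_0)},
\end{align*}
with $C$ independent of $h$, $k$ and $f$. Thus, for fixed $\alpha$ and $\nu$, the rates $N^{-(1+\gamma)/2}$ and $N^{-1}$ are attained with $k=O(\ln^2N)$ shifted solves. Moreover, $w_h\ge0$ if $f\ge0$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{main} with \eqref{bura} and Stahl's bound. For the second estimate use $\|\chi\|_\infty\le Ch^{-\nu}\|\chi\|_h$ on $V_h$, which holds because all elements have area at least $ch^{2\nu}$. Positivity was shown in Section \ref{s:mesh}.
\end{proof}

\subsection{Optimality and comparison with isotropic meshes}\label{ss:sharp}
Part (a) of the next proposition uses the classical argument of Bakhvalov \cite{Bakh}.

\begin{proposition}\label{p:lower}
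Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] Any deterministic method that approximates $\cA^{-\alpha}f$ from the values of $f$ at $N$ given points has worst case $L^2$ error at least $cN^{-(1+\gamma)/2}$ on the unit ball of $H^{1+\gamma}(\Omega)$, $0<\gamma\le1$. On the unit ball of $W^{2,\infty}(\Omega)$, its worst case error in $L^2$ and in $L^\infty$ is at least $cN^{-1}$.
\item[(b)] Let $\Omega=(0,1)^2$, $a=1$ and $f=\sin\pi y$, in Cartesian coordinates. If $\chi$ is piecewise linear on a shape-regular triangulation with $M$ elements, then
\[
\|u-\chi\|\ge cM^{-2\alpha-1/2},\qquad \|u-\chi\|_\infty\ge cM^{-2\alpha}.
\]
If the triangulation is quasi-uniform of size $h$, the lower bounds are $ch^{2\alpha+1/2}$ and $ch^{2\alpha}$. The constants depend only on $\alpha$ and on the shape-regularity or quasi-uniformity constant.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Divide a fixed closed square in $\Omega$ into $m^2$ equal squares, where $2N\le m^2\le8N$. At least half of them have no sample point in their interior. In each of these, place a scaled copy of a fixed smooth nonnegative bump, of height $m^{-1-\gamma}$, and let $f$ be the sum. Then $\|f\|_{H^1}\le Cm^{-\gamma}$ and $\|f\|_{W^{2,\infty}}\le Cm^{1-\gamma}$, so $\|f\|_{H^{1+\gamma}}\le C$ by interpolation. Pairing with the first eigenfunction of $\cA$, which is positive in $\Omega$, gives $\|\cA^{-\alpha}f\|\ge cm^{-1-\gamma}$. The method cannot distinguish $f$ from $-f$, and the claims follow.

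(b) We have $(\mu+\cA)^{-1}f=W(x)\sin\pi y$, where, with $\omega=(\mu+\pi^2)^{1/2}$,
\[
-W''(x)=\frac{\cosh\omega(x-1/2)}{\cosh(\omega/2)}\ge e^{-\omega x}\ge e^{-\pi}e^{-\sqrt\mu\,x}.
\]
By \eqref{bal}, $-u_{xx}\ge cx^{2\alpha-2}\sin\pi y$.

Consider the elements $K$ with an edge on $\{x=0\}$ that meets $\{1/4\le y\le3/4\}$. Let $J$ be their number and $h_K$ their diameters, so that $\sum h_K\ge1/2$. By shape regularity, each $K$ contains an axis-parallel square of side $ch_K$ on which $\sin\pi y\ge c$. On this square $-u_{xx}\ge ch_K^{2\alpha-2}$. Second differences in $x$ annihilate $\chi$ there, so
\[
\|u-\chi\|_{\infty,K}\ge ch_K^{2\alpha},\qquad \|u-\chi\|_{2,K}^2\ge ch_K^{4\alpha+2}.
\]
Now $\max h_K\ge1/(2J)$, and $\sum h_K^{4\alpha+2}\ge cJ^{-4\alpha-1}$ by H\"older's inequality. Finally, $J\le M$ in general and $J\le C/h$ in the quasi-uniform case.
\end{proof}

Thus the rate $N^{-1}$ is out of reach on shape-regular meshes, adaptive ones included, in $L^2$ for $\alpha<1/4$ and in $L^\infty$ for $\alpha<1/2$. On quasi-uniform meshes it is out of reach in $L^2$ for $\alpha<3/4$ and in $L^\infty$ for every $\alpha<1$.

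For completeness we give the corresponding upper bound in the setting of \eqref{old}. The exponent is the one suggested by \cite{BP,ABS}, and the argument is standard.

\begin{proposition}\label{p:qu}
Let $\cT_h$ be quasi-uniform with $h\le1/2$, and assume full elliptic regularity. For $0<\gamma\le1$,
\[
\|u-u_h\|\le C\big(L_hh^{2\alpha+1/2}+h^{1+\gamma}\big)\|f\|_{H^{1+\gamma}(\Omega)},
\]
where $L_h=|\ln h|$ if $\alpha=3/4$ and $L_h=1$ otherwise.
\end{proposition}

\begin{proof}
Let $\|f\|_{H^{1+\gamma}(\Omega)}=1$ and $f^\eps=f\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/\eps\}\in H^1_0(\Omega)$. Since $f$ is bounded, $\|f-f^\eps\|+\eps\|\nabla f^\eps\|\le C\eps^{1/2}$. Testing \eqref{rd} with $v-f^\eps$ gives
\[
\|v-f\|+\eps\|\nabla v\|\le C\eps^{1/2}.
\]
The equation and full regularity then give $\|v\|_{H^2}\le C\eps^{-3/2}$.

Let $R_h$ be the Ritz projection and $g_h=\Ih f-\beta R_hv$. Then $\|v-R_hv\|\le Ch^2\eps^{-3/2}$, $\|\nabla g_h\|\le C\eps^{-1/2}$, and
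\[
b(R_hv-v_h,\chi)=\beta(R_hv-v,\chi)+(f-\Ih f,\chi)+\big\{(g_h,\chi)-(g_h,\chi)_h\big\}.
\]
The braces are bounded by $Ch^2\|\nabla g_h\|\|\nabla\chi\|$; see \cite[Chapter 15]{Thomee}. Hence
\[
\|v-v_h\|\le C(h^2\eps^{-3/2}+h^{1+\gamma}).
\]

We also have $\|f-f_h\|+h\|\nabla f_h\|\le Ch^{1/2}$ and
\[
b(v_h-f_h,\chi)=\eps^2\big((f_h,\chi)_h-a(f_h,\chi)\big).
\]
For $\eps\le h$ these give $\|v_h-f\|\le Ch^{1/2}$, and therefore $\|v-v_h\|\le Ch^{1/2}$. Insert the first bound into \eqref{rep} for $\mu<h^{-2}$ and the second for $\mu\ge h^{-2}$.
\end{proof}

\section{Concluding remarks}
The loss of accuracy for small $\alpha$ in \eqref{old} is not inherent in mass lumping or in nodal sampling of the data. On a Lipschitz polygon with a positive $C^3$ coefficient, a single family of graded meshes, for instance with $\nu=5$, gives the optimal $L^2$ order for all $\alpha\in(0,1)$ and preserves positivity. If $\nu>\max\{4,2/\alpha\}$ and $f$ is piecewise $W^{2,\infty}$, the maximum norm error is also of second order, with no logarithmic factor.

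The analysis is two-dimensional and uses the specific structure of the meshes. We do not claim that the conditions on $\nu$ are the weakest possible. Corollary \ref{c:total} counts shifted solves only; the cost of each solve on these strongly anisotropic meshes is not studied here.

\end{document}
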